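# Feature Selection with Annealing Beyond the Overlap Condition: Fast and Slow Schedules with Gaussian Noise Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature Selection with Annealing (FSA) selects $k$ of $M$ features from $N$ examples by alternating gradient steps with irreversible removals. For the logistic loss, Barbu, She, Ding and Gramajo proved that its iterates converge if no $k$ features separate the labels. We study how far this guarantee extends for data with independent Gaussian noise features and a fixed number of informative features on which the classes overlap. Let $k\to\infty$, $M\ge k^{1+\kappa}$ for a fixed $\kappa>0$, and $L=\log(M/k)$.

The overlap condition needs $N$ of order $kL$. We prove that FSA converges with high probability as soon as $N\ge(1+\epsilon)kL/\log L$. This holds for schedules with boundedly many removal steps, and in the slow limit where features are removed one at a time after full retraining. If the last removal of such a schedule starts from at least $kL^p$ features, for a large constant $p$, the iterates diverge when $N\le(1-\epsilon)kL/\log L$. The threshold is therefore sharp for both schedules of the original paper. We also give a range of $N$ in which even the slow limit misclassifies a constant fraction of the training set, while one forward pass finds $k$ features that make no error.

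## 1 Introduction

Backward elimination is attractive in large classification problems because the problem shrinks as learning proceeds. The FSA algorithm of Barbu, She, Ding and Gramajo [1] builds the elimination into gradient descent. Their theorem gives convergence to a local optimum under the *overlap condition*: no $k$-subset of the features separates the labels, completely or quasi-completely. This raises three questions.

- **Range.** The condition concerns all $\binom Mk$ subsets, while FSA ends on one. How much less data is enough for convergence?
- **Optimality.** Can the local optimum be far from the global one on ordinary random data?
- **Cooling.** Does very slow annealing close that gap?

In this paper we answer these questions for independent Gaussian noise features and for the two ends of the range of cooling speeds. We assume a fixed number of informative features with overlapping classes, $k\to\infty$, and $M\ge k^{1+\kappa}$. For the inverse schedule of [1] with fixed parameters, and for the two-stage schedule in its proof, convergence has a sharp threshold at
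$$N=\frac{k\log(M/k)}{\log\log(M/k)}.$$
Thus the sample size required by the overlap condition can be lowered by a factor of order $\log\log(M/k)$, and by no more. The threshold does not depend on the strength of the informative features.

The reason is that, until $k\,\mathrm{polylog}(M)$ features remain, FSA essentially ranks them by marginal correlation with the labels. The main difficulty is to prove this in the slow limit, where nearly $M$ adaptive removals take place and errors could accumulate. We handle it with a differential inequality for the margin.

We do not treat intermediate speeds such as repeated halving. For schedules that keep annealing below $k\,\mathrm{polylog}(M)$ features, we prove only the convergence half of the threshold.

### 1.1 Some Related Works

**Elimination methods.** Later theory for FSA covers online linear regression in low dimension [3], and a variant in which removed features may return [2]. The slow limit of FSA is Recursive Feature Elimination [4] with a hard-margin SVM.

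The closest earlier link to marginal screening [6] that we know is due to Elesedy, Kanade and Teh [5]. They note that magnitude pruning follows marginal correlations in least squares when the sample covariance has full rank and is close to the identity. Our setting has $M\gg N$ and the logistic loss. For a fixed feature set, nearly equal example weights along gradient descent appear in [14].

**Separability thresholds.** Cover [7] and Candès and Sur [8] found the threshold for a fixed set of features, and [9] treats Gaussian mixtures by Gordon's method, which we also use. Sparse linear classifiers have VC dimension of order $k\log(M/k)$ [10]. The capacity under optimal selection is approximated by the replica method in [11]. These works concern fixed or optimal subsets, whereas we study the subset that FSA selects.

**Forward selection.** Our comparison procedure follows the successive encoding idea of [12], which approximates a target in squared error. We give a finite-sample version for arbitrary open convex targets. It uses the consequence of Ehrhard's inequality that underlies [13].

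## 2 The Convergence Threshold of FSA

### 2.1 Basic Algorithm and Data Model

Given examples $(x_i,y_i)\in\mathbb R^M\times\{-1,1\}$ with design matrix $X$, the problem is
$$\inf_{\|\beta\|_0\le k}F(\beta),\qquad F(\beta)=\sum_{i=1}^N\log\big(1+e^{-y_ix_i^T\beta}\big).\tag{1}$$
FSA starts from $\beta^{(0)}=0$ with all features active. Iteration $e$ has two steps.

1. Take a gradient step of size $\eta$ on the active features.
2. Keep the $M_e$ active features with the largest $|\beta_j|$, and remove the others permanently.

As in [1], $0<\eta<4/\|X\|_2^2$, the schedule $M_e$ is non-increasing and eventually equals $k$, and the iteration continues forever. Ties are broken arbitrarily.

The examples are i.i.d. The label $y$ and the first $d\ge0$ features $x^\circ$ have a fixed joint law with $E\|x^\circ\|^2<\infty$ and
$$\pi_0=\inf_{\|\theta\|=1}P(y\,\theta^Tx^\circ<0)>0.$$
We put $\pi_0=1$ if $d=0$. No logistic model is assumed. The other $M-d$ features, called *noise features*, are standard Gaussian and independent of each other and of $(y,x^\circ)$.

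Throughout, $k\to\infty$, $M\ge k^{1+\kappa}$ for a fixed $\kappa>0$, and $L=\log(M/k)$. We write $\Phi$ for the standard normal distribution function. The *marginal score* of feature $j$ is $g_j=N^{-1/2}\sum_i y_ix_{ij}$.

### 2.2 Fast and Slow Schedules

Fix an integer $T\ge1$, and put $p=2^{T+6}$ and $m_0=kL^p$. We have not optimized $p$. A *cut* is an iteration that removes features. It is *early* if it starts from at least $m_0$ active features.

- A schedule is **fast** if it has at most $T$ early cuts. Their sizes and the waiting times between them are arbitrary.
- A schedule is **slow** if every early cut, except possibly the last, removes one feature, and every early cut agrees with the ranking by coefficient magnitudes of the hard-margin SVM on the active features.

The SVM direction here is the point of least norm in the convex hull of the signed examples. On separable data, gradient descent with the above step size converges to this direction from any starting point [15, Theorem 3]. So the agreement holds whenever each wait is long enough.

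Both kinds of schedule may depend on the data. They are unrestricted once fewer than $m_0$ features remain.

The two-stage schedule in the proof of [1] waits and then cuts from $M$ to $k$. The recommended schedule of [1] is
$$M_e=k+(M-k)\max\Big(0,\frac{N^{iter}-2e}{2e\mu+N^{iter}}\Big).$$
For fixed $\mu$ and $N^{iter}$, it has at most $N^{iter}$ cuts, each starting from a constant fraction of $M$. Both schedules are therefore fast for a suitable $T$, and all their cuts are early for large $k$.

### 2.3 Convergence and Divergence Theorem

**Theorem 2.1.** *In the model of Section 2.1, fix $T$ and $\epsilon\in(0,1)$. The following hold with probability tending to one, simultaneously for all $0<\eta<4/\|X\|_2^2$ and all fast or slow schedules.*

*(i) Suppose $N=O(kL)$. After every early cut there is a $\tau\ge0$ such that, with at most $k/L^3$ exceptions, active features have $|g_j|\ge\tau-L^{-3}$ and removed features have $|g_j|\le\tau+L^{-3}$.*

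*(ii) If $N\ge(1+\epsilon)kL/\log L$, then $\beta^{(e)}$ converges. Moreover, every nonzero coefficient vector on the selected features misclassifies at least*
$$\tfrac12\pi_0\,N\,\Phi\big(-(1+\epsilon/4)\sqrt{2kL/N}\big)$$
*training examples.*

*(iii) If $N\le(1-\epsilon)kL/\log L$ and every cut is early, then the selected features separate the labels and $\|\beta^{(e)}\|\to\infty$.*

The proofs follow the references. Informally, the $k$ largest marginal scores shift each example's margin by about $\sqrt{2kL/N}$ standard deviations. This leaves roughly $Ne^{-kL/N}$ errors, and $k$ free coefficients can repair about $k$ of them.

### 2.4 Comparison with the Overlap Condition

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$.

**Theorem 2.2.** *Let $z>0$, and let $\mathcal C\subset\mathbb R^N$ be open and convex with $\gamma(\mathcal C)\ge e^{-kz^2/2}$. A single pass through $n$ independent standard Gaussian vectors finds a linear combination of at most $k$ of them in $\mathcal C$, with probability at least $P\{\mathrm{Bin}(n,\Phi(-z))\ge k\}$.*

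Take $\mathcal C$ to be the orthant given by the labels, so that $\gamma(\mathcal C)=2^{-N}$. The procedure then performs one line search on the probit loss per feature. If $N\le(1-\epsilon)kL/\log2$, we may take $z^2=2(1-\epsilon)L$. The noise features give a binomial mean of at least $ke^{\epsilon L/2}$ for large $k$, so the overlap condition fails with probability tending to one.

Conversely, the proof of Theorem 2.1(ii) shows that the condition holds with probability tending to one when $N\ge C_0kL$, for a constant $C_0$. Combining the two theorems gives the following.

**Corollary 2.3.** *In the model of Section 2.1, suppose*
$$(1+\epsilon)\frac{kL}{\log L}\le N\le(1-\epsilon)\frac{kL}{\log 2}.$$
*With probability tending to one, the infimum in (1) is zero and one forward pass finds a separating $k$-subset, while FSA with any fast or slow schedule converges to a point of positive loss. If $N$ is of order $kL$, that point misclassifies a constant fraction of the examples.*

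This concerns the optimization problem (1). Separating the labels with noise features does not, of course, help prediction.

## 3 Conclusion and Future Work

For Gaussian noise features and the schedules of [1], the convergence guarantee of FSA extends down to $N\sim kL/\log L$ and fails below it. In the range of Corollary 2.3, local optimality cannot be strengthened to any finite approximation ratio, even by fully retraining between single removals.

It remains open whether the same threshold governs intermediate cooling speeds, correlated noise features, and divergence when slow annealing continues all the way to $k$.

## References

[1] A. Barbu, Y. She, L. Ding, G. Gramajo. Feature selection with annealing for computer vision and big data learning. arXiv:1310.2880.

[2] Y. She, J. Shen, A. Barbu. Slow kill for big data learning. arXiv:2305.01726.

[3] L. Sun, M. Wang, S. Zhu, A. Barbu. A novel framework for online supervised learning with feature selection. arXiv:1803.11521.

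[4] I. Guyon, J. Weston, S. Barnhill, V. Vapnik. Gene selection for cancer classification using support vector machines. *Machine Learning*, 2002.

[5] B. Elesedy, V. Kanade, Y. W. Teh. Lottery tickets in linear models: an analysis of iterative magnitude pruning. arXiv:2007.08243.

[6] J. Fan, J. Lv. Sure independence screening for ultrahigh dimensional feature space. *JRSS B*, 2008.

[7] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.

[8] E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. arXiv:1804.09753.

[9] Z. Deng, A. Kammoun, C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. *Information and Inference*, 2022.

[10] F. Abramovich, V. Grinshtein. High-dimensional classification by sparse logistic regression. arXiv:1706.08344.

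[11] Y. Xu, M. Ohzeki, Y. Kabashima. Storage capacity of perceptron with variable selection. arXiv:2512.01861.

[12] R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. arXiv:1212.1707.

[13] G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 2018.

[14] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

[15] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[17] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

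[18] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[19] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

## Convergence and Divergence Proofs

Constants $C,c>0$ may depend on $T,\epsilon,\kappa$, the law of $(y,x^\circ)$, and an assumed bound on $N/(kL)$. Inequalities are for large $k$. Note that $\log M\le CL$.

Let $A$ have rows $y_ix_i^T$ and columns $a_j$. Its noise columns are independent standard Gaussian vectors, independent of its first $d$ columns. Put $u=\mathbf 1/\sqrt N$, so that $g_j=a_j^Tu$. For a set $S$ of features, put $K_S=A_SA_S^T$.

For a standard normal $Z$ and $t\ge0$, let
$$q(t)=P(|Z|\ge t),\qquad H(t)=E[Z^2\mid |Z|\ge t].$$
Define $\tau_m$ by $Mq(\tau_m)=m$, so that $\tau_m^2\le CL$ for $m\ge1$. The usual bounds on Mills' ratio give
$$1\le H(t)-t^2\le2,\qquad \tfrac12\le-q'(t)/q(t)\le1+t.\tag{2}$$

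We use Gaussian concentration for Lipschitz functions and three other standard results.

- **Singular values [16].** For $n\le m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$.
- **Relative VC bound ([17, Theorem 5.1] and Sauer's lemma).** Take $n>D$ i.i.d. points in $\mathbb R^D$, and let $\Delta=D\log(en/D)+x$. With probability at least $1-8e^{-x}$, every union or intersection of two half-spaces, of probability $P$, contains $nP+O(\sqrt{\Delta nP}+\Delta)$ points. The implied constant is absolute.
- **Gordon's inequality [18].** Let $W\in\mathbb R^{N\times n}$, $G\in\mathbb R^N$ and $G'\in\mathbb R^n$ be standard Gaussian. For $f$ continuous on a compact set of unit vectors $\alpha$,
$$E\min_\alpha\{\|W^T\alpha\|+f(\alpha)\}\ge E\|G'\|+E\min_\alpha\{G^T\alpha+f(\alpha)\}.$$

Put $r=L^{4-p/2}$, which is at most $L^{-60}$.

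**Lemma 1.** *If $N=O(kL)$, the following hold with probability tending to one.*

*(a) For every set $J$, $\|A_J\|^2\le CL(k+|J|)$.*

*(b) For a unit vector $a$ and $t\ge0$, let $U=\{j:|a_j^Ta|\ge t\}$ and $n=Mq(t)$. Whenever $\max(n,|U|)\ge m_0/2$,*
$$\big||U|-n\big|\le rn,\qquad\Big|\sum_{j\in U}\big((a_j^Ta)^2-t^2\big)-n\big(H(t)-t^2\big)\Big|\le rn.$$

*(c) If $J$ consists of the $n\ge m_0/2$ noise features with the largest $|g_j|$, then*
$$\big\|K_J-n(I-uu^T)-\|g_J\|^2uu^T\big\|\le CL\sqrt{kn}.$$

*Proof.* (a) For noise columns, use the singular value bound with $x^2=4|J|\log M$ and a union bound. The informative columns have total squared norm at most $CkL$ by the law of large numbers.

(b) The VC bound gives $\big||U|-n\big|\le C(L\sqrt{kn}+kL^2)$ for all $a$ and $t$. This proves the first claim. The sum in the second claim equals
$$\int_t^\infty2x\,\#\{j:|a_j^Ta|\ge x\}\,dx.$$
On $[t,\tau_1]$, replacing the count by $Mq(x)$ costs at most $CL^2\sqrt{kn}$. At most $CkL^2$ features exceed $\tau_1$, and by (a) they contribute at most $CkL^3$ to the rest of the integral. The corresponding population term is at most $2$ by (2). The total is at most $rn$.

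(c) Given the scores, the vectors $a_j-g_ju$ for $j\in J$ are independent standard Gaussians in $u^\perp$. Except with probability $Ce^{-kL/2}$, the sum of their outer products is within $C\sqrt{nkL}$ of $n(I-uu^T)$, and
$$\Big\|\sum_{j\in J}g_j(a_j-g_ju)\Big\|\le C\sqrt{kL}\,\|g_J\|.$$
Take a union bound over $n$, and bound $\|g_J\|$ by (a). $\Box$

When $N=O(kL)$, we work on this event. Call $S$ **$\delta$-marginal** if there are $\tau\ge0$ and a set $B$ with $|B|\le\delta k$ such that, for $j\notin B$,
$$j\in S\Rightarrow|g_j|\ge\tau-\delta,\qquad j\notin S\Rightarrow|g_j|\le\tau+\delta.$$

**Lemma 2.** *(a) If $\|x\|\le\theta/L$, then $\#\{j:|a_j^Tx|>\theta\}\le CkL\|x\|^2/\theta^2$.*

*(b) Suppose each cut so far ranked the features by $|a_j^T(u+w)|$ for some $w$. If $|a_j^Tw|\le\delta$ for all these $w$ and all $j$ outside one set $B$ of size at most $\delta k$, then the active set is $\delta$-marginal with this $B$.*

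*(c) If $S$ is $\delta$-marginal, $Lr\le\delta\le L^{-3}$ and $|S|=m\ge m_0$, then $|\tau-\tau_m|\le2\delta$ and*
$$K_S=m\{I+(H(\tau_m)-1)uu^T\}+E_S,\qquad\|E_S\|\le L^2\delta m.\tag{3}$$
*In particular, $K_S\succeq(m/2)I$.*

*Proof.* (a) If the count is $b$, Lemma 1(a) gives $b\theta^2\le CL(k+b)\|x\|^2$. Since $CL\|x\|^2\le\theta^2/2$, the claim follows.

(b) Let $\tau$ be the maximum, over the cuts, of the smallest retained value of $|a_j^T(u+w)|$.

(c) If $\tau>\tau_m+2\delta$, Lemma 1(b) and (2) give $m\le(1+r)e^{-\delta/2}m+\delta k$. If $\tau<\tau_m-2\delta$, they give $m\ge(1-r)e^{\delta/2}m-\delta k$. Both are impossible.

Let $J$ be the noise features with $|g_j|\ge\tau_m$. The sets $S$ and $J$ can differ only on $B$, on informative features, and where $||g_j|-\tau_m|\le3\delta$. By Lemma 1(b) and (2), these are at most $C\sqrt L\,\delta m$ features. Lemma 1(a) then gives $\|K_S-K_J\|\le CL^{3/2}\delta m$.

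Lemma 1(a,b) also gives $|J|=m+O(rm)$ and $\|g_J\|^2=mH(\tau_m)+O(Lrm)$. Now apply Lemma 1(c). $\Box$

### Part (i), fast schedules

The coefficients always have the form $\beta=A_S^T\alpha$. A cut leaves $\alpha$ unchanged, and a gradient step maps it to
$$\mathcal G(\alpha)=\alpha+\eta\,\sigma(-K_S\alpha),\qquad\sigma(t)=1/(1+e^{-t}).$$
The loss is convex and its gradient is $\|X\|_2^2/4$-Lipschitz. Hence $\mathcal G$ is non-expansive for $\|\alpha\|_S=\|A_S^T\alpha\|$.

Put $\delta_0=Lr$ and $\delta_{i+1}=(L^3\delta_i)^{1/2}$. The choice of $p$ gives $\delta_0\le\dots\le\delta_T\le L^{-3}$. We show that just after the $i$th early cut, $S$ is $\delta_i$-marginal and $\alpha=c(u+w)$ with $c\ge0$ and $\|w\|\le\delta_i^2$. For $i=0$ this holds with $c=0$ and $\tau=0$.

Assume it holds for $i<T$, and that $m=|S|\ge m_0$. By (3), the vector
$$\alpha^\circ=mH(\tau_m)K_S^{-1}u=u-K_S^{-1}E_Su$$
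is within $2L^2\delta_i$ of $u$. So for $R=CL^{5/2}\delta_i\sqrt m$,
$$\|u-\alpha^\circ\|_S\le R,\qquad\|\alpha-c\alpha^\circ\|_S\le cR.$$

All entries of $K_S\alpha^\circ$ are equal, so $\mathcal G(c\alpha^\circ)=c\alpha^\circ+c'u$ for some $c'>0$. Therefore
$$\|\mathcal G(\alpha)-(c+c')\alpha^\circ\|_S\le\|\alpha-c\alpha^\circ\|_S+c'\|u-\alpha^\circ\|_S\le(c+c')R.$$
This bound persists for any number of steps.

At the next cut, $\alpha=c(u+w)$ with a new $c>0$ and $\|w\|\le CL^{5/2}\delta_i\le\delta_{i+1}^2$. Apply Lemma 2(a) with $\theta=\delta_{i+1}$ to the vectors $w$ of all cuts so far. There are at most $CTkL\delta_{i+1}^2\le\delta_{i+1}k$ exceptional features, and Lemma 2(b) completes the induction.

### Part (i), slow schedules

Let $S_M\supset S_{M-1}\supset\cdots$ be the active sets before the early cuts, indexed by size, and write $K_m=K_{S_m}$. Let $\alpha_m=u+w_m$ minimize $\alpha^TK_m\alpha$ over $\{\alpha\ge0,\ u^T\alpha=1\}$. The SVM direction is $A_{S_m}^T\alpha_m$, and
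$$(\alpha-\alpha_m)^TK_m\alpha_m\ge0\quad\text{for every feasible }\alpha.\tag{4}$$
Put
$$V_m=\alpha_m^TK_m\alpha_m,\qquad v_m=V_m/m,\qquad s_m=\min_{j\in S_m}|a_j^T\alpha_m|.$$
The value $V_m$ is non-decreasing in $m$, and $s_m^2\le v_m\le CL$. If $K_m\succeq(m/2)I$, then (4) with $\alpha=u$ gives
$$\|w_m\|^2\le2\,(u^TK_mu/m-v_m).\tag{5}$$

Let $\delta=L^{-3}$ and $\omega=L^{-16}$. We prove by downward induction that $S_m$ is $\delta$-marginal and $\|w_m\|\le\omega$. The full set is $Lr$-marginal, so (3) and (5) give $\|w_M\|^2\le4L^3r\le\omega^2$. Now assume the claim for all sizes $n>m$.

**Stage 1: few features are ever misjudged.** For $m<n<n'$, let $J=S_{n'}\setminus S_n$ and $x=w_n-w_{n'}$. Applying (4) at both sizes gives $x^TK_nx\le x^TK_J\alpha_{n'}$. Also,
$$\|A_J^T\alpha_{n'}\|^2=V_{n'}-\alpha_{n'}^TK_n\alpha_{n'}\le V_{n'}-V_n.$$
Using $K_n\succeq(n/2)I$ and Lemma 1(a), we obtain
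$$\|w_n-w_{n'}\|^2\le CL\,(k+n'-n)\,(V_{n'}-V_n)/n^2.\tag{6}$$

We use the dyadic decomposition of Rademacher and Menshov. For $n\in[2^b,2^{b+1})$, pass through the sizes $\min(M,2^l\lceil n/2^l\rceil)$ for $l=0,\dots,b+1$. This writes $w_n$ as $w_{\min(M,2^{b+1})}$ plus at most $CL$ increments over dyadic intervals.

For fixed $b$ and $l$, at most $2^{b-l}$ intervals occur. They have length at most $2^l$ and disjoint interiors. By the induction hypothesis and by telescoping (6), their squared increments sum to at most
$$\min\{4\omega^22^{b-l},\ CL^2(k+2^l)2^{-b}\}\le CL\omega+CL^{2-p}\le CL\omega.$$
There are at most $CL^2$ pairs $(b,l)$. So each $w_n$ with $n>m$ is a sum of at most $CL$ vectors from one family. Each vector in the family has norm at most $2\omega$, and their squared norms total at most $CL^3\omega$.

Apply Lemma 2(a) to each of them with $\theta=\delta/(CL)$. We obtain a set $B$ with
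$$|B|\le CkL^6\omega/\delta^2\le\delta k,\qquad|a_j^Tw_n|\le\delta\quad(j\notin B,\ n>m).$$
By Lemma 2(b), every $S_n$ with $n\ge m$ is $\delta$-marginal with this $B$. In particular, (3) applies to $S_m$.

**Stage 2: the smallest score lies well below the mean.** Fix $n>m$. Since $u^T\alpha_n=1$, we have $\|\alpha_n\|\ge1$, and (2) and (3) give $v_n\ge\tau_n^2+1-1/L$. A feature outside $S_n\cup B$ satisfies $|a_j^T\alpha_n|\le\tau_n+4\delta$, so its squared score is below $v_n$.

Let $U=\{j:|a_j^T\alpha_n|\ge s_n\}$, which contains $S_n$. The squared scores on $S_n$ have mean $v_n$. Hence
$$\sum_{j\in U}\big((a_j^T\alpha_n)^2-v_n\big)\le\|A_B^T\alpha_n\|^2\le CkL.$$
By Lemma 1(b), the mean squared score on $U$ is at least $\|\alpha_n\|^2H(s_n/\|\alpha_n\|)-Cr$.

The quantity $\lambda^2H(s/\lambda)$ is the second moment of $\lambda Z$ given $|\lambda Z|\ge s$. It increases with $\lambda$, because the laws of $|\lambda Z|$ have monotone likelihood ratios. Thus, for $\rho=Cr$,
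$$H(s_n)\le v_n+\rho.\tag{7}$$
The error $\rho$ does not involve $\delta$ or $\omega$. This is what allows the induction to close.

**Stage 3: comparison with marginal screening.** Let $a$ be the column removed from $S_n$, and let $x=\alpha_{n-1}-\alpha_n$. Then
$$V_{n-1}=V_n-s_n^2+2x^TK_{n-1}\alpha_n+x^TK_{n-1}x.$$
By (4), $x^TK_{n-1}\alpha_n\ge-\|x\|\|a\|s_n$. Minimizing the resulting bound over $\|x\|$ gives
$$V_{n-1}\ge V_n-s_n^2-\frac{2\|a\|^2s_n^2}{n-1}\ge V_n-s_n^2-\rho.\tag{8}$$

For $\ell\ge0$, define $t(\ell)$ by $q(t(\ell))=e^{-\ell}$, and put $\psi(\ell)=H(t(\ell))$. Differentiating $e^{-\ell}\psi(\ell)=\int_\ell^\infty t(x)^2e^{-x}dx$ gives
$$\psi'=\psi-t^2\in[1,2].$$
Since $t$ increases, $\psi''\le\psi'$. Hence $\psi(\ell+h)-\psi(\ell)\le\psi'(\ell)(e^h-1)$ for $h\ge0$.

For $n>m$, define $\ell_n\ge0$ by $\psi(\ell_n)=v_n+\rho$. This is possible by (7), which also gives $s_n\le t(\ell_n)$. By (8),
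$$v_{n-1}-v_n\ge\frac{v_n-s_n^2-\rho}{n-1}\ge\frac{(1-2\rho)\,\psi'(\ell_n)}{n-1}.$$
So $\ell_m$ is defined in the same way, and
$$\ell_{n-1}-\ell_n\ge\log\Big(1+\frac{1-2\rho}{n-1}\Big)\ge(1-2\rho)\log\frac n{n-1}.$$
Summing gives $\ell_m\ge(1-2\rho)\log(M/m)$, and therefore $v_m\ge H(\tau_m)-5\rho L$.

**Stage 4: closing the induction.** By Lemma 1(b),
$$u^TK_mu\le m\tau_m^2+\sum_j(g_j^2-\tau_m^2)_+\le m\,(H(\tau_m)+r).$$
Now (5) gives $\|w_m\|^2\le CrL\le\omega^2$, as required.

Finally, apply Stage 1 to the vectors $w_n$ of all the early cuts. By Lemma 2(b), the set left by the last early cut is also $\delta$-marginal. This proves (i). $\Box$

### Part (ii)

Write $h_i=y_ix_i^\circ$. If $d\ge1$, the VC bound shows that with probability tending to one, every $\theta\ne0$ has $h_i^T\theta<0$ for at least $\pi_0N/2$ examples. So it suffices to consider coefficient vectors $(\theta,b)$, where $b$ is a unit vector on a set $J$ of at most $k$ noise features.

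First suppose $N\ge C_0kL$. For a given example, the event $\{h_i^T\theta\le0,\ (A_Jb)_i<0\}$ has probability at least $\pi_0/2$. Apply the VC bound with $x=2k(L+1)$ to each of the at most $e^{k(L+1)}$ sets $J$. If $C_0$ is large enough, every such classifier makes at least $\pi_0N/4$ errors. This gives the error bound and the full overlap condition.

Now suppose $N\le C_0kL$. By (i), the set left by the last early cut is $\delta$-marginal with $\delta=L^{-3}$. It has fewer than $m_0$ elements, so Lemma 1(b) forces $\tau+\delta\ge\tau_{2m_0}$. All but $\delta k$ of its noise features therefore lie in
$$\mathcal P=\{\text{noise features with }|g_j|\ge\tau_{2m_0}-2\delta\},\qquad|\mathcal P|\le3m_0.$$

Let $\mathcal J$ be the family of sets of at most $k$ noise features, of which at most $\delta k$ lie outside $\mathcal P$. Whatever the schedule does later, its selected noise features form a member of $\mathcal J$. This family depends only on the noise scores, and $\log|\mathcal J|\le Ck\log L$.

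Take auxiliary independent standard normals $\xi_j$, and for noise features write
$$a_j=\tilde a_j+(g_j-\xi_j)u.\tag{9}$$
The vectors $\tilde a_j$ so defined are independent standard Gaussians. They are independent of the noise scores and of the $h_i$.

Gaussian concentration and union bounds give, for all $J\in\mathcal J$,
$$\|g_J\|\le\sqrt k+\sqrt{2k(L+2)},\qquad\|\xi_J\|\le C\sqrt{k\log L}.$$
Put $\nu=(1+\epsilon/4)\sqrt{2kL/N}$. Then $A_Jb\le\tilde A_Jb+\nu\mathbf 1$ entrywise for every unit $b$. So example $i$ is misclassified whenever
$$h_i^T\theta\le0\quad\text{and}\quad(\tilde A_Jb)_i<-\nu.$$
For fixed $(J,\theta,b)$, this event has probability at least $\pi=\pi_0\Phi(-\nu)$.

The assumption on $N$ gives $\nu^2/2\le(1-c)\log L$, so $N\pi\ge kL^{c/2}$. Condition on the noise scores, and apply the VC bound to each $J\in\mathcal J$ with $x=\log|\mathcal J|+k$. Here $\Delta\le Ck\log L=o(N\pi)$. Thus every classifier makes at least $N\pi/2$ errors.

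In both cases, every nonzero direction on the selected features has a negative margin. The loss on those features is therefore coercive and strictly convex, and gradient descent converges to its minimizer. $\Box$

### Part (iii)

By (i), the final set is $\delta$-marginal with $\delta=L^{-3}$. Let $t=\tau_{(1-\epsilon/2)k}$, so that $t^2=(2+o(1))L$. By (2) and binomial concentration, the numbers of noise features with $|g_j|\ge t$ and with $|g_j|\ge t-2\delta$ are both $(1-\epsilon/2+o(1))k$.

The final set has $k$ elements, so $\tau+\delta<t$. It thus contains a set $J$ obtained by deleting at most $\delta k$ of the noise features with $|g_j|\ge t$. There are $e^{o(k)}$ such sets. It suffices to show that, given the noise scores, each separates the labels with probability at least $1-e^{-ck}$.

Fix $J$, and put
$$n=|J|\ge k/3,\qquad \lambda=\sqrt\epsilon/2,\qquad \nu=(1-L^{-1/4})\|g_J\|/\sqrt N.$$
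The assumption on $N$ gives $\nu^2\ge2(1+\lambda^2)\log L$.

Using (9), let $\zeta=\tilde A_Jg_J/\|g_J\|$, and let $W$ be the restriction of $\tilde A_J$ to $g_J^\perp$. These are independent and standard Gaussian. Define
$$Q=\min_{\alpha\ge0,\ \|\alpha\|=1}\big\{\lambda\|W^T\alpha\|+\alpha^T(\nu\mathbf 1+\zeta)\big\}.$$
Gordon's inequality and the bound $E(Z-a)_+^2\le e^{-a^2/2}$ for $a\ge0$ give
$$EQ\ge\lambda\sqrt{n-2}-E\|(\nu\mathbf 1+\zeta+\lambda G)_-\|\ge\lambda\sqrt{n-2}-\sqrt{2N/L}\ge c\sqrt k.$$
The function $Q$ is $\sqrt2$-Lipschitz in $(\zeta,W)$. So with probability at least $1-e^{-ck}$, both $Q>0$ and $\|\xi_J\|\le2\sqrt k$.

On this event, apply the minimax theorem on the simplex and the ball of radius $\lambda$. It gives $b\perp g_J$ with $\|b\|\le\lambda$ and $\nu\mathbf 1+\zeta+Wb>0$. For $\beta=g_J/\|g_J\|+b$, (9) yields
$$A_J\beta=(\nu\mathbf 1+\zeta+Wb)+\big(L^{-1/4}\|g_J\|-\xi_J^T\beta\big)u>0,$$
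because $L^{-1/4}\|g_J\|\ge cL^{1/4}\sqrt k$ and $|\xi_J^T\beta|\le3\sqrt k$.

The selected features thus separate the labels, so the loss on them has no critical point. The descent inequality forces its gradient to tend to zero along the iterates. No subsequence can be bounded, and $\|\beta^{(e)}\|\to\infty$. $\Box$

### Proof of Theorem 2.2

For $t\in[0,1)$, put
$$\mathcal C_{t,x}=\frac{\mathcal C-\sqrt t\,x}{\sqrt{1-t}},\qquad f_t(x)=\frac{\gamma(\mathcal C_{t,x})}{\gamma(\mathcal C)}.$$

**Lemma 3.** *If $\mathcal C$ is open and convex with $0<\gamma(\mathcal C)<\Phi(-z)$, then $\gamma\{f_t\ge e^{z^2/2}\}\ge\Phi(-z)$ for some $t\in(0,1)$.*

*Proof.* Each $f_t$ is positive, has mean one, and is log-concave by Prékopa's theorem. The map $t\mapsto f_t$ is continuous in $L^1(\gamma)$ on $[0,1]$, with $f_0=1$ and $f_1=1_{\mathcal C}/\gamma(\mathcal C)$. Hence
$$\Gamma(t)=\sup\Big\{\int_Df_t\,d\gamma:\gamma(D)=\Phi(-z)\Big\}$$
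is continuous, with $\Gamma(0)<1/2$ and $\Gamma(1)=1$. Choose $t$ with $\Gamma(t)=1/2$.

Let $R$ be the non-decreasing function for which $R(Z)$ has the law of $\log f_t$. Ehrhard's inequality [19] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski convex combinations of convex sets. Applied to the superlevel sets of $\log f_t$, it shows that $R$ is concave.

By the choice of $t$,
$$E[e^{R(Z)};Z>z]=E[e^{R(Z)};Z<z]=\tfrac12.$$
The linear function $s\mapsto zs-z^2/2$ satisfies the same two identities. So $R$ is at least this function at some point on each side of $z$. Concavity gives $R(z)\ge z^2/2$, which proves the lemma. $\Box$

Now scan the vectors in order.

- If $\gamma(\mathcal C)\ge\Phi(-z)$, accept the next vector that lies in $\mathcal C$, and stop.
- Otherwise, accept the next $x$ with $\gamma(\mathcal C_{t,x})\ge e^{z^2/2}\gamma(\mathcal C)$ for some $t$, and replace $\mathcal C$ by $\mathcal C_{t,x}$.

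Each vector is accepted with conditional probability at least $\Phi(-z)$. After $k-1$ replacements the measure would be at least $e^{-z^2/2}\ge\Phi(-z)$, so at most $k$ acceptances are needed. A point $w$ lies in $\mathcal C_{t,x}$ exactly when $\sqrt t\,x+\sqrt{1-t}\,w$ lies in $\mathcal C$. Undoing the replacements therefore gives the required linear combination.

For the positive orthant, every set in this procedure has the form $\{w:h+w>0\}$ and measure $\prod_i\Phi(h_i)$. This gives the probit line search described in Section 2.4. $\Box$
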